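# Tight Approximation Bounds for Deduplication with Constraints in Dedupalog

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dedupalog is a rule language for deduplicating several entity types at once. Arasu, Ré and Suciu stated an approximation factor of at least 6g for programs whose hard rules have no clustering relation in the body, where g is the largest number of soft rules with a common head relation. We show that their algorithm can in fact have unbounded ratio, and we give a deterministic algorithm that runs in polynomial time for each fixed program. We require that clustering atoms in rule bodies be unnegated. On the original fragment the factor is then (g+1)/ln 2 < 1.45(g+1). It improves to g+1 when every pair is either proposed by a soft-complete rule or forbidden by a hard rule. On a larger fragment, in which hard rules with negative heads may depend on the clustering, the factor is 2g+2. Under the Unique Games Conjecture, the factors g+1 and 2g+2 are optimal for every g. Unless P = NP, dropping either of the two conditions that define the larger fragment leaves no guarantee that depends only on g.**

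## I. Introduction

Deduplication groups the references in a database according to the real-world objects they denote. In *collective* deduplication, the decisions for different entity types interact. If two citations denote one paper, their venue strings probably denote one venue. If a submission record and a review record concern one paper, the author of the first cannot be the reviewer of the second. Dedupalog [1] expresses such statements as soft and hard rules. The task is to obey every hard rule and violate the soft rules as rarely as possible.

The paper [1] states two guarantees. The first is a factor 3 for one graph with must-link and cannot-link edges. This problem is now well understood: Cao and Xu [6] achieve 2+ε, and 2 is a lower bound under the Unique Games Conjecture (UGC) [5], [7], [8]. The second guarantee [1, Thm. 3.2] concerns whole programs. It claims a factor $6\max_i|\Gamma^{(i)}|$ whenever no hard rule has a clustering relation in its body, where $\Gamma^{(i)}$ is the set of rules for the $i$-th entity type. We know of no later improvement to it. The single-graph results do not provide one, because in a program the merging of one pair can trigger rules on arbitrarily many other pairs. For the same reason, the algorithm of [1] does not attain its stated factor (Ex. 2.1).

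This paper gives smaller factors, covers more programs, and proves lower bounds. Let $g\le\max_i|\Gamma^{(i)}|$ be the largest number of *soft* rules with a common head relation. Call a program *split-safe* if clustering atoms in its bodies are unnegated and none occurs in the body of a hard rule with a positive head. Call it *basic* if, moreover, none occurs in the body of any hard rule. Basic programs are the fragment of [1, Thm. 3.2], read with unnegated clustering atoms. An input is *blocked* if every pair is proposed for merging by a soft-complete rule or is cannot-linked. Fig. 1 lists the results.

| Class | Our factor | NP-hard below, under UGC | NP-hard below, unconditionally |
|---|---|---|---|
| Split-safe | $2g+2$ | $2g+2$ | $\sqrt2+(2-\sqrt2)g$ |
| Basic | $(g+1)/\ln 2$ | $g+1$ | $1+(\sqrt2-1)g$ |
| Basic, blocked input | $g+1$ | $g+1$ | $1+(\sqrt2-1)g$ |

Fig. 1. Approximability for every $g\ge1$. The upper bounds allow recursive rules. The lower bounds use non-recursive programs.

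The middle row is not tight: a gap of $1/\ln2$ remains. For $g=1$ that row is the single-graph problem, where the factor of [6] is better than ours. The case $g=1$ of the last row was also known [7], [14].

### Contributions and Outline

- Sec. II fixes the model and shows why voting fails.
- Sec. III proves the upper bounds. We turn the solution of a linear program into a hierarchy of clusterings, and cut the hierarchies of all entity types at one common threshold. The splitting step is the *Repulsion* operation of Cao and Xu [6]. We apply it with a shrinking radius and bound its cost over all scales at once.
- Sec. IV proves the lower bounds by a recursive reduction from Vertex Cover.
- Sec. V adds rule weights and shows that both conditions in the definition of split-safety are needed.

Related work is in Sec. VI, and Sec. VII concludes.

## II. Motivation and Formal Model

### A. Dedupalog by Example

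A *clustering relation* `R*` is an equivalence relation on the references of type `R`. Consider the following program.

```
 Paper*(x,y)  <-> TitleSim(x,y)
 Venue*(x,y)  <-> VenueSim(x,y)
 Person*(x,y) <-> NameSim(x,y)
 Venue*(x,y)  <-  In(p,x), In(q,y), Paper*(p,q)
¬Person*(x,y) <=  Wrote(x,p), Reviewed(y,q), Paper*(p,q)
```

The first three rules are *soft-complete*: they charge for separating similar references and for merging dissimilar ones. The fourth is *soft-incomplete*: it charges only when its body holds and its head fails. The fifth is *hard*. This program is split-safe with $g=2$, and it lies outside the fragment of [1, Thm. 3.2]. Without the last rule it is basic.

### B. Formal Syntax and Semantics

We use the model of [1, Sec. II-C]. A program $\Gamma$ and a database $I$ determine disjoint sets of references $V_1,\dots,V_r$. A *pair* is a two-element subset of some $V_i$. Let $P_i$ be the set of pairs in $V_i$, and let $P=\bigcup_iP_i$. A *clustering* $J$ partitions each $V_i$, and so *joins* or *separates* each pair.

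The head of a rule is $R_i^*(x,y)$ (*positive*) or $\neg R_i^*(x,y)$ (*negative*), with $x,y$ ranging over $V_i$. The body is a conjunction of database atoms, possibly negated, and at most one clustering atom. Variables not in the head are existentially quantified. Soft-complete rules have no clustering atom in the body. As in [1], **every clustering relation heads at least one soft-complete rule**.

*Definition 2.1:* A clustering is *valid* if it satisfies all hard rules. Its cost $\mathrm{Cost}(\Gamma,J)$ is the number of combinations of a soft rule and a pair $\{u,v\}$ such that the rule fails at $(u,v)$ or at $(v,u)$. The least cost of a valid clustering is denoted $\mathrm{OPT}$.

*Definition 2.2:* A program is *split-safe* if

1. no clustering atom in a body is negated, and
2. no hard rule with a positive head has a clustering atom in its body.

It is *basic* if it satisfies 1) and no hard rule has a clustering atom in its body. In a basic program, hard rules just list *must-link* and *cannot-link* pairs. An input to a basic program is *blocked* if each pair is either cannot-linked or required to be joined by some soft-complete rule.

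Blocked inputs arise when only the candidates returned by a similarity join may be merged. Running times are measured in the size of $I$, with $\Gamma$ fixed.

*Example 2.1:* Take the following program, which has no hard rules.

```
A*(x,y) <-> E(x,y)
B*(x,y) <-> E'(x,y)
B*(x,y) <-  T(x,y,u,v), A*(u,v)
```

Type `A` has two references $a,b$, and `E` $=\{(a,b),(b,a)\}$. Type `B` has $n$ references, `E'` is empty, and `T` contains $(x,y,a,b)$ for all distinct $x,y$ of type `B`. Separating everything costs 1.

The algorithm ClusterMany of [1] labels $\{a,b\}$ with $[+]$. It propagates information backward only along hard rules, so it joins $a$ and $b$. Each pair of type `B` then violates one of the last two rules, whatever is done with it. The cost is $\binom n2$, whereas [1, Thm. 3.2] promises at most 12. The theorem therefore fails for that algorithm, under the cost defined in [1].

## III. Main Algorithm

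We first describe a procedure on a single graph whose edges carry distances. We then compile a program into a linear program that supplies the distances, and analyze the combination.

### A. Clustering One Graph at All Scales

Let $d$ be a pseudometric on a finite set $V$, and let $\tau>0$. The procedure in Fig. 2 assigns a *height* $h_e$ to each pair $e$. For $U\subseteq V$, $\Delta>0$ and $p\in U$, define

$$B_p=\{u\in U: d_{pu}<\Delta\},\qquad s(p)=\sum_{\substack{u\in B_p,\ v\in U\setminus B_p\\ d_{uv}<\Delta}}(2d_{uv}-\Delta).$$

```
SPLIT(U, τ)
1. Let Δ = min(τ, diameter of U).
2. If Δ = 0, set h_e = 0 for all pairs e in U and return.
3. Choose p in U with B_p ≠ U and s(p) ≥ 0.
4. Set h_e = Δ for all pairs e between B_p and U \ B_p.
5. Call SPLIT(B_p, τ) and SPLIT(U \ B_p, τ).
```

Fig. 2. Single graph algorithm.

Write $a_+=\max(a,0)$.

*Theorem 3.1:* $\mathrm{SPLIT}(V,\tau)$ is well defined and runs in polynomial time. Each height is $0$, $\tau$, or a value of $d$. Moreover:

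1. For every $t>0$, the pairs with $h_e<t$ are exactly the pairs joined by some partition of $V$.
2. $\min(d_e,\tau)\le h_e\le\tau$, and $d_e=0$ implies $h_e=0$.
3. $\displaystyle\sum_e(h_e-d_e)_+\le\sum_{e:\,d_e<\tau}d_e.$

*Proof:* We first show that line 3 succeeds, using the path-counting argument of [6]. Let $T$ be the set of triples $(p,u,v)\in U^3$ with $d_{pu}<\Delta$, $d_{uv}<\Delta$ and $d_{pv}\ge\Delta$. This set is closed under exchanging $p$ and $v$. Hence

$$\sum_{p\in U}s(p)=\sum_{T}(2d_{uv}-\Delta)=\sum_T(d_{pu}+d_{uv}-\Delta)\ge\sum_T(d_{pv}-\Delta)\ge0 .$$

A center with $B_p=U$ has $s(p)=0$. Some center has $B_p\ne U$, because the diameter of $U$ is at least $\Delta$. So one of the centers with $B_p\neq U$ has $s(p)\ge0$. Both parts of the split are nonempty, so there are fewer than $|V|$ splits.

The value of $\Delta$ never increases down the recursion. Thus the maximal sets in the recursion tree with $\Delta<t$ form the partition required in 1).

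A pair split inside $U$ has $d_e\le\operatorname{diam}U$, so $\min(d_e,\tau)\le\Delta\le\tau$. Two points at distance zero lie in the same balls and are never split. Pairs that reach line 2 have $d_e=h_e=0$. This proves 2).

For 3), consider one split. A crossing pair with $d_e\ge\Delta$ contributes nothing to the left side. For the other crossing pairs, $s(p)\ge0$ says that $\sum(\Delta-d_e)\le\sum d_e$, and these pairs have $d_e<\tau$. Each pair crosses at most one split, so summing over the splits gives 3). ∎

### B. Compiling and Executing a Program

Fix a split-safe program.

*1) Grounding:* Introduce a dummy pair $\top$ that every clustering joins. A *constraint* $\rho$ has a sign, a *head* $e$, and a set of *witnesses* $F\subseteq P\cup\{\top\}$.

- $(+,e,F)$ is violated if some witness is joined and $e$ is separated.
- $(-,e,F)$ is violated if some witness is joined and $e$ is joined.

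A hard or soft-incomplete rule yields one constraint for each pair $e=\{u,v\}$ of its head type, with the sign of its head. To find $F$, list the assignments that satisfy the database atoms and map the head variables to $u,v$ in either order. Each assignment contributes the pair named by the clustering atom. It contributes $\top$ if that atom is absent or has two equal arguments. For hard rules we also ground the case $u=v$, with head $\top$.

A soft-complete rule, evaluated at $(u,v)$ or at $(v,u)$, demands either that $e$ be joined or that it be separated. We create $(+,e,\{\top\})$ if joining is demanded in some order, and $(-,e,\{\top\})$ if separating is demanded in some order. At least one of the two is created. If both are, every clustering violates exactly one.

There are polynomially many constraints. A clustering is valid exactly when it violates no hard constraint, and its cost is the number of soft constraints it violates. By split-safety, every hard positive constraint has $F\subseteq\{\top\}$. In a basic program this holds for every hard constraint.

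*2) The linear program:* We extend the usual metric relaxation [4], [9] with one variable $z_\rho\ge0$ for each constraint. The variables $d_e\in[0,1]$ obey the triangle inequality within each $V_i$, and $d_\top=0$. We minimize $\sum_\rho z_\rho$ subject to

$$\begin{aligned}
z_\rho&\ge d_e-d_f&&\text{for }\rho=(+,e,F),\ f\in F,\\
z_\rho&\ge 1-d_e-d_f&&\text{for }\rho=(-,e,F),\ f\in F,\\
z_\rho&=0&&\text{for hard }\rho .
\end{aligned}$$

A valid clustering gives a feasible point of the same cost: let $d$ indicate separation and $z$ indicate violation. So the optimum $Z$ is at most $\mathrm{OPT}$.

*3) Rounding:* Fig. 3 gives the full algorithm.

```
EVALUATE(Γ, I)
1. Ground Γ and solve the linear program.
   If it is infeasible, report that no valid clustering exists.
2. Let D consist of 1/2, 1 and the positive values of d.
3. For each τ in D:
4.    Run SPLIT(V_i, τ) for every i, obtaining heights h.
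5.    For each t in D with t ≤ τ, form the candidate clustering
      that joins exactly the pairs with h_e < t.
6. Return the cheapest valid candidate.
```

Fig. 3. Multiple graph algorithm. All entity types share the threshold $t$.

*Theorem 3.2:* Let $\Gamma$ be a fixed split-safe program with at most $g$ soft rules per head relation. EVALUATE is deterministic and runs in polynomial time. If a valid clustering exists, it returns a valid clustering $J$ such that:

- (a) $\mathrm{Cost}(\Gamma,J)\le(2g+2)\,\mathrm{OPT}$;
- (b) $\mathrm{Cost}(\Gamma,J)\le\frac{g+1}{\ln2}\,\mathrm{OPT}$ if $\Gamma$ is basic;
- (c) $\mathrm{Cost}(\Gamma,J)\le(g+1)\,\mathrm{OPT}$ if $\Gamma$ is basic and the input is blocked.

### C. Analysis

The running time is clear. For each bound we exhibit a distribution on valid candidates whose expected cost meets it. Fix the optimal solution $(d,z)$ found in line 1, and put $\mu_e=\min(d_e,1-d_e)$.

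*1) Real parameters:* For real $0<t\le\tau\le1$, let $\bar t$ and $\bar\tau$ be the least elements of $D$ that are at least $t$ and $\tau$, respectively. Let $h$ be the heights computed for $\bar\tau$, and put

$$h^\tau_e=\min(h_e,\tau),\qquad x_e(\tau)=(h_e^\tau-d_e)_+ .$$

Let $J(\tau,t)$ join the pairs with $h^\tau_e<t$. All heights lie in $D\cup\{0\}$, so $J(\tau,t)$ is the candidate formed for $(\bar\tau,\bar t)$. Also, $d_e<\tau$ is equivalent to $d_e<\bar\tau$. Theorem 3.1 therefore gives

$$J(\tau,t)\text{ joins }f\ \Longrightarrow\ d_f<t, \tag{1}$$

$$\sum_{e\in P_i}x_e(\tau)\le\sum_{e\in P_i:\ d_e<\tau}d_e . \tag{2}$$

Statement (1) also holds for $f=\top$.

*Lemma 3.1:* If $J(\tau,t)$ violates a constraint $\rho$ with head $e$, then:

1. $d_e-z_\rho<t\le h^\tau_e$, if $\rho$ is positive;
2. $t>(1-z_\rho)/2$ and $t>1-z_\rho-\mu_e$, if $\rho$ is negative;
3. $t>1-z_\rho$, if $\rho$ is negative with $F=\{\top\}$.

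*Proof:* Some witness $f$ is joined, so $t>d_f$ by (1).

If $\rho$ is positive, then $d_f\ge d_e-z_\rho$. Since $e$ is separated, $t\le h_e^\tau$.

If $\rho$ is negative, then $e$ is joined too, so $t>\max(d_e,d_f)\ge\max(d_e,\,1-z_\rho-d_e)$. The last maximum is at least the average of its two arguments, and at least $\max(d_e,1-d_e)-z_\rho$. This gives 2). When $f=\top$ we have $d_e\ge1-z_\rho$, which gives 3). ∎

*Lemma 3.2:* $J(\tau,t)$ is valid if $t\le1/2$. If $\Gamma$ is basic, it is valid for all $t\le\tau\le1$.

*Proof:* A hard constraint has $z_\rho=0$, and one with no witnesses is never violated. A hard positive constraint with $F=\{\top\}$ forces $d_e=0$, so $e$ is joined by Theorem 3.1. By Lemma 3.1, violating a hard negative constraint requires $t>1/2$. In a basic program it requires $t>1$. ∎

*2) Accounting:* Let $Z_i$ be the sum of $z_\rho$ over the soft constraints with head in $P_i$, so that $Z=\sum_iZ_i$. Each $e\in P_i$ heads a constraint from a soft-complete rule, and that constraint has $z_\rho\ge d_e$ or $z_\rho\ge1-d_e$. Therefore

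$$M_i:=\sum_{e\in P_i}\mu_e\le Z_i. \tag{3}$$

Among the soft rules for $R_i^*$, let $b_i$ count the soft-incomplete rules with negative heads, and let $a_i$ count the rest. Then $a_i+b_i\le g$. Each pair in $P_i$ heads at most $a_i$ soft positive constraints. It heads at most $b_i$ soft negative constraints that do not come from soft-complete rules. Let $C_i$ be the number of violated soft constraints with head in $P_i$.

*Proof of Theorem 3.2:* Given $\tau$, draw $t$ uniformly from $(0,\tau]$. By Lemma 3.1, a positive constraint is violated only when $t$ lies in an interval of length at most $z_\rho+x_e(\tau)$. Its violation probability is thus at most

$$\big(z_\rho+x_e(\tau)\big)/\tau. \tag{4}$$

(a) Take $\tau=1/2$. The clustering is valid by Lemma 3.2. A negative constraint is violated with probability at most $\Pr[t>(1-z_\rho)/2]\le z_\rho$. By (2), (3) and (4),

$$\mathbf E[C_i]\le2Z_i+2a_i\sum_{e\in P_i:\,d_e<1/2}d_e\le2Z_i+2a_iM_i\le(2g+2)Z_i .$$

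For the other two parts $\Gamma$ is basic, so every $J(\tau,t)$ is valid. For any $\tau\le1$ and $s\ge0$ we have $\Pr[t>1-s]\le s$. By Lemma 3.1, a negative constraint is then violated with probability at most $z_\rho+\mu_e$. The probability is at most $z_\rho$ if the constraint comes from a soft-complete rule. Together with (2) and (4), this gives

$$\mathbf E[C_i\mid\tau]\le\frac{Z_i}{\tau}+\frac{a_i}{\tau}\sum_{e\in P_i:\,d_e<\tau}d_e+b_iM_i. \tag{5}$$

(b) Let $\kappa=1/\ln2$, and draw $\tau$ from $[1/2,1]$ with density $\kappa/\tau$. Then $\mathbf E[1/\tau]=\kappa$, and

$$\mathbf E\Big[\frac{d_e\,\mathbf 1[d_e<\tau]}{\tau}\Big]=\kappa\,d_e\int_{\max(d_e,1/2)}^1\frac{d\tau}{\tau^2}=\kappa\,\mu_e .$$

Averaging (5) gives $\mathbf E[C_i]\le\kappa Z_i+(\kappa a_i+b_i)M_i\le\kappa(g+1)Z_i$.

(c) Take $\tau=1$. A pair with $d_e<1$ is not cannot-linked. As the input is blocked, it heads a soft constraint $(+,e,\{\top\})$, whose variable is at least $d_e$. The sum in (5) is therefore at most $Z_i$, and $\mathbf E[C_i]\le(1+a_i+b_i)Z_i\le(g+1)Z_i$.

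In each case, sum over $i$ and use $Z\le\mathrm{OPT}$. The cheapest valid candidate costs no more than the expectation. ∎

## IV. Lower Bounds

Let $\mathrm{vc}(G)$ be the vertex cover number of a graph $G$. Call $\alpha>1$ a *hard gap* if, given $G$ and an integer $k\ge1$, it is NP-hard to distinguish $\mathrm{vc}(G)\le k$ from $\mathrm{vc}(G)\ge\alpha k$. Every $\alpha\in(1,\sqrt2)$ is a hard gap [10]. Under the UGC, so is every $\alpha\in(1,2)$ [11]. A proof of the UGC has been announced [12], but we keep it as a hypothesis.

*Theorem 4.1:* Let $\alpha$ be a rational hard gap, let $g\ge1$ and $\varepsilon>0$, and put $\beta=1+(\alpha-1)g$. There are fixed non-recursive programs $\Gamma_1,\Gamma_2$, with at most $g$ soft rules per head relation, such that:

- (a) $\Gamma_1$ is basic, and is NP-hard to approximate within $\beta-\varepsilon$ on blocked inputs;
- (b) $\Gamma_2$ is split-safe, and is NP-hard to approximate within $\alpha\beta-\varepsilon$.

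Letting $\alpha$ tend to $2$ and to $\sqrt2$ gives the last two columns of Fig. 1. The programs depend on $g$, $\alpha$ and $\varepsilon$, but not on $G$.

### A. A Tree of Gadgets

Let $G$ have $n$ vertices, where we may assume that $n$ is large and $k\le n$. Put $K=\lceil\alpha k\rceil$. Fix $\delta>0$. If $g=1$, let $H=0$. Otherwise let $H$ be a constant with $\alpha^{-H}\le\delta$. With $W=n^{H+3}$ and the convention $0^0=1$, define

$$w_0=(g-1)^HW,\quad N_0=Kw_0,\qquad w_\ell=\frac{N_{\ell-1}}{g-1},\quad N_\ell=Kg\,w_\ell\quad(1\le\ell\le H).$$

By induction, $w_\ell$ is a positive multiple of $(g-1)^{H-\ell}$. All these numbers are polynomial in $n$, and $N_H\ge W$.

A *gadget* of level $\ell$ consists of $w_\ell$ *anchors* and one *vertex reference* for each vertex of $G$. Two of its vertex references form an *edge pair* if the corresponding vertices are adjacent. Anchors play the role of the universal vertices in [7].

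A *tree* has one root gadget, of level $H$. Each vertex reference in a gadget of level $\ell\ge1$ has its own *child* gadget of level $\ell-1$. The gadgets of level $\ell$ together form one entity type $R_\ell$, with these rules:

1. A hard rule must-links the anchors of each gadget.
2. A hard rule cannot-links references in different gadgets.
3. A soft-complete rule asks that two references be joined exactly when they lie in the same gadget.
4. If $\ell\ge1$, there are $g-1$ soft-incomplete rules
$$R_\ell^*(x,y)\leftarrow T_\ell^j(x,y,u,v),\ R_{\ell-1}^*(u,v)\qquad(1\le j\le g-1).$$
Each table $T_\ell^j$ lists the tuples in which $x$ is a vertex reference, $y$ is an anchor of the same gadget, and $\{u,v\}$ is an edge pair of the child of $x$.

A vertex reference is *dropped* if it is separated from the anchors of its gadget. A gadget is *covered* if all its edge pairs are separated. The *cost of a subtree* counts the soft violations whose head pair lies inside one of its gadgets.

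*Lemma 4.1:* Consider clusterings that obey rules 1) and 2).

- (i) If $\mathrm{vc}(G)\ge K$, a subtree whose top gadget has level $\ell$ and is covered costs at least $N_\ell$.
- (ii) If $\mathrm{vc}(G)\le k$, there is a clustering of the tree that covers the root and costs at most $(1/\beta+2\delta)N_H$.
- (iii) Making every gadget one cluster costs $0$.

*Proof:* (i) Two references that are not dropped are joined through the anchors. So the dropped references of a covered gadget form a vertex cover, and there are at least $K$ of them. Each causes $w_\ell$ violations of rule 3). This settles $\ell=0$.

For $\ell\ge1$, consider a dropped reference $x$. If its child is not covered, rules 4) are violated $(g-1)w_\ell$ times on the pairs between $x$ and the anchors. If its child is covered, the child's subtree costs at least $N_{\ell-1}=(g-1)w_\ell$ by induction. These costs are disjoint for different $x$, so the total is at least $Kg\,w_\ell=N_\ell$.

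(ii) Fix a vertex cover $S$ with $|S|\le k$, and call the root *active*. In an active gadget, make the references of $S$ singletons, put all the others in one cluster, and call the children of the singletons active. Make every inactive gadget one cluster. Active gadgets are covered, so no rule of kind 4) is violated.

Rule 3) is violated at most $Y_H$ times on pairs containing an anchor, where

$$Y_0=kw_0,\qquad Y_\ell=k(w_\ell+Y_{\ell-1}).$$

Put $y_\ell=Y_\ell/N_\ell$. Then $y_0\le1/\alpha$, and

$$y_\ell=\frac kK\cdot\frac{1+(g-1)y_{\ell-1}}{g}\le\frac{1+(g-1)y_{\ell-1}}{\alpha g}.$$

The last expression is an affine function of $y_{\ell-1}$ with fixed point $1/\beta$ and slope in $[0,1/\alpha)$. For $g\ge2$ it follows that $y_H\le1/\beta+\alpha^{-H}\le1/\beta+\delta$. For $g=1$ we have $y_0\le1/\alpha=1/\beta$.

The remaining violations are on pairs of vertex references. There are at most $(H+1)n^H$ gadgets, so these number at most $(H+1)n^{H+2}\le\delta N_H$ for large $n$.

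(iii) All pairs inside gadgets are joined and all others are separated, so no soft rule fails. ∎

### B. The Reductions

*Proof of Theorem 4.1(a):* Use one tree, and add the edge pairs of its root to the cannot-link table. The program is basic and the input is blocked. A valid clustering exists: join the anchors of each gadget and nothing else. Every valid clustering covers the root.

By Lemma 4.1, $\mathrm{OPT}\le(1/\beta+2\delta)N_H$ if $\mathrm{vc}(G)\le k$, and $\mathrm{OPT}\ge N_H$ if $\mathrm{vc}(G)\ge K$. The ratio of these bounds exceeds $\beta-\varepsilon$ for small $\delta$. ∎

*Proof of Theorem 4.1(b):* Fix a constant number $c$ of colors. Build a tree $(p,i)$ for each vertex $p$ of $G$ and each color $i$. The trees of color $i$ share entity types $R_{i,0},\dots,R_{i,H}$, with rules 1)–4). For each $i<j$, add the hard rule

$$\neg R_{j,H}^*(x,y)\Leftarrow Q_{ij}(x,y,u,v),\ R_{i,H}^*(u,v).$$

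The table $Q_{ij}$ lists the tuples in which, for some adjacent vertices $p$ and $q$, the pair $\{u,v\}$ is an edge pair of root $(p,i)$ and $\{x,y\}$ is an edge pair of root $(q,j)$. These rules say precisely:

$$\text{if }pq\in E(G)\text{ and }i\ne j,\text{ then root }(p,i)\text{ or root }(q,j)\text{ is covered.} \tag{6}$$

The program is split-safe, and the dependencies among its relations are acyclic. Joining only anchors is again valid.

Suppose $S$ is a vertex cover with $|S|\le k$. Apply Lemma 4.1(ii) to the trees $(p,i)$ with $p\in S$, and Lemma 4.1(iii) to all others. The result satisfies (6) and costs at most $ck(1/\beta+2\delta)N_H$.

Suppose instead that $\mathrm{vc}(G)\ge K$, and take any valid clustering. Let $X$ be the set of vertices that have uncovered roots in at least two colors. Two adjacent vertices of $X$ would have uncovered roots in different colors, contrary to (6). So $X$ is independent, and at least $K$ vertices lie outside it. Each of these has at least $c-1$ covered roots. By Lemma 4.1(i), the cost is at least $(c-1)KN_H$.

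The ratio of the two bounds is at least $\frac{c-1}{c}\cdot\frac{\alpha}{1/\beta+2\delta}$. This exceeds $\alpha\beta-\varepsilon$ for large $c$ and small $\delta$. ∎

## V. Discussion

We consider two ways of enlarging the language. The first preserves the guarantees and the second does not.

### A. Extension 1: Weighted Rules

Give each soft rule a positive rational weight, paid for each violation. For relation $R_i^*$, let $\sigma_i$ be the total weight of its soft-complete rules and $\omega_i$ the total weight of all its soft rules. Put $\lambda=\max_i\omega_i/\sigma_i$.

Parts (a) and (b) of Theorem 3.2 then hold with $\lambda$ in place of $g$. To see this, weight the objective of the linear program, and let $Z_i$, $C_i$, $a_i$ and $b_i$ be weighted sums. Inequality (3) becomes $\sigma_iM_i\le Z_i$, and $a_i+b_i=\omega_i$. Hence $(a_i+b_i)M_i\le\lambda Z_i$, and the rest of the proof is unchanged.

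In particular, the factor for a basic program whose soft rules are all soft-complete is $2/\ln2<2.89$, however many rules it has.

### B. Extension 2: Beyond Split-Safe Programs

The full language of [1] allows hard functional dependencies, and one of its examples negates a clustering relation in a soft body. Its authors gave evidence, through Multicut, that the full language has no constant-factor approximation. The next statement assumes only P ≠ NP and treats the two features separately.

*Proposition 5.1:* For every constant $C$, each of the following classes contains a fixed non-recursive program that is NP-hard to approximate within $C$:

- (a) programs with $g=1$ that satisfy condition 1) of Definition 2.2;
- (b) programs with $g=2$ whose hard rules have no clustering atom in the body, but whose soft bodies may negate one.

*Proof:* (a) Fix a rational hard gap $\alpha$ and a constant $H$. Build the tree of Sec. IV-A with $w_\ell=W$ at every level. Replace rules 4) by a single hard rule with the same head and body, and cannot-link the edge pairs of the root. Every dropped reference above level 0 must now have a covered child.

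If $\mathrm{vc}(G)\ge K$, at least $K^{H+1}$ references of level 0 are dropped, so the cost is at least $K^{H+1}W$. If $\mathrm{vc}(G)\le k$, the clustering in the proof of Lemma 4.1(ii) is valid. For large $n$ it costs at most

$$(k+\dots+k^{H+1})W+(H+1)n^{H+2}\le(H+2)k^{H+1}W .$$

The gap is at least $\alpha^{H+1}/(H+2)$, which exceeds $C$ for large $H$.

(b) Set Cover is NP-hard to approximate within any constant [13]. For each element of a Set Cover instance, create a path of references of type $A$. The path has one step for each set containing the element, labeled by that set, and its two ends are cannot-linked. Let $n$ be the number of references of type $A$.

For each set, create $n^2$ disjoint pairs of new references of type $B$. Cannot-link all pairs of type $B$. Give both types a soft-complete rule whose body is always false, and add

$$B^*(x,y)\leftarrow T(x,y,u,v),\ \neg A^*(u,v).$$

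Here $T$ relates each pair $\{x,y\}$ created for a set to each step $\{u,v\}$ labeled by that set.

A valid clustering separates a step on every path. The labels of its separated steps therefore form a cover, and it pays $n^2$ for each label. Conversely, given a cover of size $s\ge1$, cut the paths at the steps bearing its labels. This clustering is valid and costs at most $sn^2+n^2\le2sn^2$. So a $C$-approximation for the program yields a $2C$-approximation for Set Cover. ∎

By part (b), condition 1) is needed even within the fragment considered in [1, Thm. 3.2].

## VI. Related Work

Correlation clustering is due to Bansal, Blum and Chawla [2]. The pivot method of Ailon, Charikar and Newman [3] underlies the algorithm of [1]. With must-link and cannot-link pairs, van Zuylen and Williamson [4] obtained a deterministic factor 3. Faster algorithms appear in [15], [16]. Azizeddin, Kipouridis and Varma [5] went below 16/7, and Cao and Xu [6] reached 2+ε. For cluster deletion, where all dissimilar pairs are cannot-linked, Veldt, Gleich and Wirth [14] achieved a factor 2. In all these problems, the cost of a pair depends only on whether that pair is joined.

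The closest technical precursor is [6]. Repulsion separates a ball of fixed radius from its complement and recurses on both sides. It is analyzed there by summing over centers and grouping terms into two-edge paths, which is the first step in our proof of Theorem 3.1. We add the bound over all scales, the threshold shared by all entity types, and the choice of its distribution.

Two other ingredients are classical. Top-down constructions of ultrametrics with small average stretch are studied by Abraham, Bartal and Neiman [17]. Rounding Horn implications at a common random threshold is familiar from work on almost satisfiable formulas, such as Zwick's [18].

Hardness for a single graph was derived from Vertex Cover independently in [5], [7], [8], and our individual gadget follows [7]. Nesting a gadget inside itself is a standard way to amplify a gap. Layered implications also occur in the Horn gap instances of Guruswami and Zhou [19]. Here the level sizes are chosen so that violating the rules at a level costs exactly as much as passing the obligation down. This choice produces the constants that match Theorem 3.2.

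Later declarative systems, including entity linking [20] and LACE [21], define solutions through repairs or maximal sets of merges. Their complexity results concern those semantics, not approximation of the Dedupalog cost.

## VII. Conclusion

Split-safe Dedupalog programs can be approximated within $2g+2$, and basic programs on blocked inputs within $g+1$. Both factors are optimal for every $g$ under the UGC, assuming P ≠ NP. For basic programs in general, the best factor lies between $g+1$ and $(g+1)/\ln2$ under the same assumptions, and its exact value for $g\ge2$ remains open. Our algorithm solves a linear program and has not been evaluated experimentally. It is also open whether similar guarantees can be obtained at the data sizes handled in [1].
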